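\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,braket}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwPromise}{Promise}
\SetKwInput{KwOutput}{Output}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FS}{F_{\mathcal S}}
\newcommand{\calG}{\mathcal G}
\newcommand{\calO}{\mathcal O}
\newcommand{\Ex}{\mathop{\bf E\/}}
\newcommand{\abs}[1]{\lvert #1\rvert}
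\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wh}{\widehat}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\SWAP}{\mathrm{SWAP}}

\title{Inverse Queries Speed Up Stabilizer Learning\\ but Barely Help Stabilizer Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a unitary $U$ prepares an $n$-qubit state $\ket\psi$ of stabilizer fidelity at least $1/k$. We determine how much is gained by querying $U$ and $U^\dagger$ instead of measuring copies of $\ket\psi$. Distinguishing $\ket\psi$ from Haar-random requires $k\cdot 2^{-O(\sqrt{\log k})}$ queries. Copies alone match this bound up to a factor $k^{o(1)}$, so there is no polynomial speedup. On the other hand, a stabilizer state with fidelity $0.99/k$ can be \emph{found} with $O(k\log^6k+n\sqrt k)$ queries, although $\Omega(nk)$ copies are necessary. The first term is optimal up to $k^{o(1)}$, and the second up to a constant.

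The lower bound comes from a result on Boolean functions: a quantum algorithm needs $\eps^{-2+o(1)}$ queries to distinguish functions that are $\eps$-correlated with a quadratic polynomial from random functions, essentially as many as a classical algorithm.
\end{abstract}

\section{Introduction}

The stabilizer fidelity of a state is its largest squared overlap with a stabilizer state \cite{BBC19}. Exact stabilizer states can be tested with constantly many copies \cite{GNW21} and learned with linearly many \cite{Mon17}, and much of this tractability survives when the stabilizer fidelity is only $1/k$. Grewal, Iyer, Kretschmer, and Liang \cite{GIKL23} showed that $O(k^{12})$ copies suffice to tell such a state from a Haar-random one. We call this task \emph{detection}; see \cite{BL25} for its relation to stabilizer entropies. The harder task of \emph{learning} asks for a stabilizer state whose fidelity with the input is nearly $1/k$. Classical shadows solve it with $O(n^2k^2)$ copies \cite{HKP20}, and Bell difference sampling with $O(nk^6)$ copies \cite{GIKL24}. Stabilizer bootstrapping solves it in time polynomial in $n$ and quasipolynomial in $k$ \cite{CGYZ25}.

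An appendix of \cite{GIKL23} considers a stronger model, in which one may run the unitary $U$ that prepares the state and also run it backward. There, amplitude estimation \cite{BHMT02} lowers the cost of the detection algorithm from $O(k^{12})$ to $O(k^3)$. Is this speedup a feature of the problem, or only of that algorithm?

There are good reasons to expect a speedup for the problem itself. If the nearby stabilizer state is known, then checking the overlap takes $\Theta(k)$ copies but only $\Theta(\sqrt k)$ queries. Access to the preparation unitary also gives a quadratic improvement in the gap parameter of the abelian state hidden subgroup problem \cite{LCEB26}, and it has been used to learn stabilizer decompositions \cite{AD25}. We know of no earlier lower bound for detection that rules out $\widetilde O(\sqrt k)$ queries.

Our main result is that the expected speedup does not exist.

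\begin{theorem}[Informal version of Theorem~\ref{thm:detect}]\label{thm:detect-informal}
Distinguishing states of stabilizer fidelity at least $1/k$ from Haar-random states requires $\Omega\big(k\cdot2^{-\sqrt{2\log k}}\big)$ queries. This holds even with controlled access to the preparation unitary, its inverse, its conjugate, and its transpose.
\end{theorem}

The exponent of $k$ is optimal, because $\widetilde O(k)$ copies suffice (Corollary~\ref{cor:copies}). For the same reason, Theorem~\ref{thm:detect-informal} is out of reach of sample-to-query lifting \cite{WZ23}, which yields only the square root of a sample lower bound.

For learning, the answer is different. With copies, the cost $k$ is paid $n$ times over. With inverse queries, it is paid only once.

\begin{theorem}[Informal version of Theorems~\ref{thm:learn} and~\ref{thm:learn-lb}]\label{thm:learn-informal}
Let $\ket\psi=U\ket{0^n}$ have stabilizer fidelity at least $1/k$. Then $O(k\log^6k+n\sqrt k)$ queries to $U$ and $U^\dagger$ suffice to find a stabilizer state that has fidelity at least $0.99/k$ with $\ket\psi$. This task requires $\Omega(k^{1-o(1)}+n\sqrt k)$ queries, and it requires $\Omega(nk)$ copies if only copies are available.
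\end{theorem}

Thus the query complexity of learning is exactly $\Theta(n\sqrt k)$ for $k\le n^{2-\Omega(1)}$. These results concern the number of queries. Unlike the algorithms of \cite{GIKL23}, ours is not claimed to be time-efficient.

We prove Theorem~\ref{thm:detect-informal} in the ordinary query model for Boolean functions, where it has a consequence of its own. Detecting correlation with a quadratic polynomial is the basic algorithmic task of quadratic Fourier analysis \cite{Sam07,TW14}, and quantum queries turn out to be of almost no help with it.

\begin{corollary}[Informal version of Corollary~\ref{cor:boolean}]
The quantum and randomized query complexities of distinguishing functions that are $\eps$-correlated with a quadratic polynomial from random functions are both $\eps^{-2\pm o(1)}$.
\end{corollary}

\subsection{Main Ideas}

\paragraph{The lower bound.}
Let $c$ be a random quadratic phase on $\F_2^n$, and let $f$ be a very noisy copy of $c$, with $\Ex[f(x)]=\eps c(x)$ for $\eps\approx1/\sqrt k$. We purify the noise and expand the state of the algorithm in the monomials $c_T=\prod_{x\in T}c(x)$. If $c$ were a uniformly random function, then $T$ would be distributed as a random subset of a compressed-oracle database \cite{Zha19}, with each entry kept with probability $\eps^2$. After $q\ll\eps^{-2}$ queries, $T$ would almost always be empty.

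For quadratic $c$, different monomials can coincide and interfere. They do so already when $\abs T=4$, and some such effect is unavoidable, since six copies detect stabilizer structure with a small bias. We therefore keep only those monomials for which $T$ is small and affinely independent, as these coincide in a controlled way. The point is to pay for the truncation query by query. A query at $x$ can create an affine dependency only if $x$ lies in the affine span of $T$. This nearly determines one element of $T$, which saves a factor of $q$ in the count of such sets. The error per query is then $O(\eps^2)$, where the usual hybrid argument \cite{BBBV97} gives $O(\eps)$.

Tracking an algorithm's knowledge through a Fourier expansion goes back to Zhandry \cite{Zha19}, and Belovs \cite{Bel26} recently developed a framework of this kind for non-uniform input distributions. The principle that noise strengthens limited independence comes from classical pseudorandomness \cite{HLV18,FK18}.

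\paragraph{The algorithm.}
Amplitude amplification needs a projector that marks the target, and $O(\log k)$ random stabilizers of the target are enough to build one. Bell difference sampling on copies of $\ket\psi$ rarely returns such a stabilizer. We instead apply it to the projection of $\ket\psi^{\otimes m}$ onto the subspace that has the symmetries of stabilizer tensor powers \cite{GNW21}, for $m=O(\log^2k)$. This projection may succeed with quasipolynomially small probability. Nevertheless, we show that a collective measurement on $O(km^2)$ copies can select $m$ registers on which it has succeeded. The measurement is a pretty good measurement \cite{HW94}, and its analysis is a variance bound for a quantum U-statistic \cite{GB10}. Once the projector is known, each copy of a nearly stabilizer state costs $O(\sqrt k)$ queries, and $O(n)$ copies finish the job.

\section{Preliminaries}

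We write $\log$ for the binary logarithm, $\abs y$ for the Hamming weight of a binary vector, and $e_j$ for a standard basis vector. An operator on some of the registers acts as the identity on the rest.

\subsection{Stabilizer Fidelity and Query Access}

Let $\mathcal S_n$ be the set of $n$-qubit stabilizer states, and let $\FS(\psi)\coloneqq\max_{\phi\in\mathcal S_n}\abs{\braket{\phi|\psi}}^2$. We use the following standard properties. Pauli expectation values in a stabilizer state lie in $\{0,\pm1\}$. Distinct stabilizer states have fidelity at most $1/2$. There are $2^{n^2/2+O(n)}$ stabilizer states.

A \emph{quadratic phase} is a function $c=(-1)^p$, where $p:\F_2^n\to\F_2$ has degree at most $2$. For such $c$, the state $\ket{\phi_c}\coloneqq2^{-n/2}\sum_xc(x)\ket x$ is a stabilizer state. A \emph{code projector} is a product of commuting projectors $(I\pm W)/2$, where each $W$ is a Hermitian Pauli operator.

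\begin{fact}\label{fact:haar}
A Haar-random $n$-qubit state has $\FS(\psi)\le n^2/2^n$ with probability $1-o(1)$.
\end{fact}
\begin{proof}
Its fidelity with a fixed state exceeds $y$ with probability $(1-y)^{2^n-1}$. Take a union bound over $\mathcal S_n$.
\end{proof}

A \emph{query} to a unitary $U$ is a possibly controlled application of $U$ or $U^\dagger$. Our lower bounds also allow $\overline U$ and $U^\top$.

\begin{definition}\label{def:detect}
An algorithm \emph{detects stabilizer fidelity $1/k$} if it accepts every $U$ with $\FS(U\ket{0^n})\ge1/k$ with probability at least $2/3$, and accepts a Haar-random $U$ with probability at most $1/3$.
\end{definition}

For an operator $P$ with $P\ket\psi\ne0$, put $\ket{\psi_P}\coloneqq P\ket\psi/\norm{P\ket\psi}$. We need two known algorithms.

\begin{theorem}[Amplitude amplification \cite{BHMT02}]\label{thm:aa}
Given a projector $P$ and queries to a unitary that prepares $\ket\psi$, one can prepare $\ket{\psi_P}$ exactly with an expected $O(1/\norm{P\ket\psi})$ queries. The value $\norm{P\ket\psi}$ need not be known.
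\end{theorem}

\begin{theorem}[{\cite[Theorem 1.4]{GIKL24}}]\label{thm:close}
If $\FS(\psi)\ge0.9$, then $O(n)$ copies of $\ket\psi$ suffice to find the closest stabilizer state with probability at least $0.99$.
\end{theorem}

\subsection{Bell Difference Sampling and Stabilizer Symmetries}

For $x=(a,b)\in\F_2^{2n}$, let $W_x\coloneqq i^{a\cdot b}X^aZ^b$, and define $[x,y]$ by $W_xW_y=(-1)^{[x,y]}W_yW_x$. Bell difference sampling \cite{Mon17,GNW21} measures two pairs of $n$-qubit registers in the Bell basis and adds the outcomes. Equivalently, outcome $x$ corresponds to the projector $E_x$ onto the subspace where $W_y^{\otimes4}=(-1)^{[x,y]}$ for all $y$. The statistic used in \cite{GNW21,GIKL23} is
\[
\eta(\psi)\coloneqq\braket{\psi^{\otimes6}|G|\psi^{\otimes6}},\qquad\text{where}\qquad G\coloneqq\sum_xE_x\otimes W_x\otimes W_x .
\]
The observable $G$ has eigenvalues $\pm1$.

\begin{lemma}[{\cite[Theorem 3.3]{GNW21}; see also \cite[Section 7]{GIKL24}}]\label{lem:gnw}
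Every pure state satisfies $1-\FS(\psi)\le2(1-\eta(\psi))$.
\end{lemma}

Let $\calO_m$ be the group of linear maps of $\F_2^m$ that preserve Hamming weight modulo $4$. These maps preserve the dot product and fix the all-ones vector $\mathbf 1$. The group contains the coordinate permutations, and it contains $\tau_v:y\mapsto y+(y\cdot v)v$ whenever $\abs v\equiv2\pmod4$. The stabilizer of $e_m$ in $\calO_m$ preserves $e_m^\perp$, and hence equals $\calO_{m-1}$.

Label the basis states of $m$ registers by matrices $Y\in\F_2^{m\times n}$, and set
\[
R(g)\ket Y\coloneqq\ket{gY},\qquad\Pi_m\coloneqq\frac1{\abs{\calO_m}}\sum_{g\in\calO_m}R(g),\qquad\Pi_0\coloneqq I.
\]
Then $\Pi_m$ projects onto a subspace of the symmetric subspace, and $\Pi_m\Pi_j=\Pi_j\Pi_m=\Pi_m$ for $j\le m$. The next fact is from \cite{GNW21}; we include its proof for convenience.

\begin{fact}\label{fact:sym}
(i) $\Pi_m\ket\phi^{\otimes m}=\ket\phi^{\otimes m}$ for all $\phi\in\mathcal S_n$. (ii) Let $b=e_1+e_2+e_3+e_4$. Then $G=R(g)$ for some $g\in\calO_6$ with $gb=b$ and $ge_6=e_6+b$.
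\end{fact}
\begin{proof}
Each $R(g)$ fixes the all-zeros state. It commutes with the $m$th tensor powers of the CNOT, Hadamard, and phase gates, because $g$ is linear, preserves dot products, and preserves weights modulo $4$. This proves (i).

On one qubit, $\frac12\sum_yW_y^{\otimes6}=\frac12(I+Z^{\otimes6})+\frac12X^{\otimes6}(I-Z^{\otimes6})$, which complements exactly the strings of odd weight. Hence $2^{-n}\sum_yW_y^{\otimes6}=R(\tau_{\mathbf 1})$. Since $2^{-n}\sum_yW_y^{\otimes2}=\SWAP$, we also have
\[
2^{-n}\sum_yW_y^{\otimes6}=\sum_xE_x\otimes(W_x\otimes I)\,\SWAP\,(W_x\otimes I)=G\cdot\SWAP_{5,6}.
\]
So $g=\tau_{\mathbf 1}\circ(5\;6)$ satisfies (ii).
\end{proof}

\section{Indistinguishability of Noisy Quadratic Phases}\label{sec:lower}

For $c:\F_2^n\to\{\pm1\}$, an \emph{$\eps$-noisy copy} of $c$ is a function $f:\F_2^n\to\{\pm1\}$ whose values are independent given $c$, with $\Ex[f(x)\mid c]=\eps c(x)$. The function $f$ is sampled once and then stays fixed. A query to $f$ applies
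\[
O_f\coloneqq P_\bot+\sum_xf(x)P_x ,
\]
where $P_x$ projects the query register onto $x$ and $P_\bot$ onto an idle symbol. The \emph{advantage} of an algorithm between two input distributions is the absolute difference of its acceptance probabilities. Our lower bound rests on the following lemma.

\begin{lemma}\label{lem:main}
Let $0<\eps<1$ and $J=\big\lceil2\sqrt{\log(1/\eps)}\,\big\rceil$. An algorithm that makes $q\le2^{-J}\eps^{-2}$ quantum queries has advantage at most $7\eps\sqrt q$ between a uniformly random function and an $\eps$-noisy copy of a uniformly random quadratic phase.
\end{lemma}

We first prove a bound for an arbitrary random signal $c$, then apply it to quadratic phases, and finally pass from functions to unitaries.

\subsection{Truncating the Fourier Expansion in the Signal}

For $T\subseteq\F_2^n$, write $c_T\coloneqq\prod_{x\in T}c(x)$. Let $\calG$ be a nonempty family of subsets of $\F_2^n$ that is closed under taking subsets. Its \emph{boundary at $x$} is
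\[
\partial_x\calG\coloneqq\{T\in\calG:T\cup\{x\}\notin\calG\}.
\]
For a vector-valued function $y$ of the random signal, write $\norm y_{L^2}\coloneqq(\Ex_c\norm{y(c)}^2)^{1/2}$.

\begin{definition}
A function $\lambda:\calG\to[0,\infty)$ is a \emph{Bessel weight} for $c$ if, for all vectors $(y_T)_{T\in\calG}$ in any Hilbert space,
\[
\Big\lVert\sum_{T\in\calG}c_Ty_T\Big\rVert_{L^2}^2\le\sum_{T\in\calG}\lambda(T)\norm{y_T}^2 .
\]
\end{definition}

\begin{lemma}[Truncation lemma]\label{lem:trunc}
Let $\lambda$ be a Bessel weight for $c$ on $\calG$, and define
\[
\Gamma\coloneqq\max_{\abs D\le q}\sum_{\substack{\emptyset\ne T\subseteq D\\T\in\calG}}\lambda(T)\eps^{2\abs T},
\qquad
\Lambda\coloneqq\max_{x}\max_{\abs D\le q}\sum_{\substack{T\subseteq D\\T\in\partial_x\calG}}\lambda(T)\eps^{2\abs T},
\]
where $D$ ranges over subsets of $\F_2^n$. A $q$-query algorithm has advantage at most
\[
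q\eps^2+\sqrt\Gamma+2q\eps\sqrt\Lambda
\]
between a uniformly random function and an $\eps$-noisy copy of $c$.
\end{lemma}

\begin{proof}
Defer all measurements. The state after $t$ queries is $v_t(f)=A_tO_f\cdots A_1O_fA_0\ket0$ for fixed unitaries $A_i$. It has degree at most $t$ in $f$ and norm $1$ for every $f$, so
\begin{equation}\label{eq:parseval}
v_t(f)=\sum_{\abs D\le t}f_D\,\alpha_{t,D},\qquad\sum_D\norm{\alpha_{t,D}}^2=1 .
\end{equation}

\emph{Purifying the noise.} Add one qubit for each $x\in\F_2^n$, and label the basis states of these qubits by subsets of $\F_2^n$. Put $\beta=\sqrt{1-\eps^2}$ and
\[
B_x(c)\coloneqq\beta X_x+\eps c(x)Z_x,\qquad Q(c)\coloneqq P_\bot+\sum_xP_x\otimes B_x(c).
\]
The $B_x(c)$ are commuting Hermitian involutions, so $Q(c)$ is unitary. Measuring all of them in the state $\ket\emptyset$ produces an $\eps$-noisy copy of $c$. Hence running the algorithm with $Q(c)$ in place of $O_f$ purifies its execution on a noisy copy of $c$. The resulting state is
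\[
V_t(c)=\sum_D\alpha_{t,D}\otimes\prod_{x\in D}B_x(c)\ket\emptyset=\sum_Tc_T\,\wh V_t(T),
\]
where
\begin{equation}\label{eq:coef}
\wh V_t(T)=\eps^{\abs T}\sum_{D\supseteq T}\beta^{\abs{D\setminus T}}\,\alpha_{t,D}\otimes\ket{D\setminus T}.
\end{equation}
The terms in \eqref{eq:coef} are orthogonal. Therefore, for $P=P_x$ or $P=I$,
\begin{equation}\label{eq:weight}
\norm{P\wh V_t(T)}^2\le\eps^{2\abs T}\sum_{D\supseteq T}\norm{P\alpha_{t,D}}^2 .
\end{equation}

\emph{The cost of one query.} Define the truncated state $u_t(c)\coloneqq\sum_{T\in\calG}c_T\wh V_t(T)$. The identity $V_{t+1}=A_{t+1}QV_t$ holds for every sign function $c$, so we may compare Fourier coefficients:
\[
A_{t+1}^\dagger\wh V_{t+1}(T)=\Big(P_\bot+\beta\sum_xP_xX_x\Big)\wh V_t(T)+\eps\sum_xP_xZ_x\,\wh V_t(T\triangle\{x\}).
\]
In the difference $Qu_t-A_{t+1}^\dagger u_{t+1}$, the terms without a $Z_x$ cancel. So do the terms that come from a pair $T,T\triangle\{x\}$ with both members in $\calG$. What remains is
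\begin{equation}\label{eq:boundary}
Qu_t-A_{t+1}^\dagger u_{t+1}
=\eps\sum_xc(x)Z_x\sum_{T\in\partial_x\calG}c_T\,P_x\wh V_t(T)
-\eps\sum_xZ_x\sum_{T\in\partial_x\calG}c_T\,P_x\wh V_t(T\cup\{x\}).
\end{equation}
Within each of the two sums, different values of $x$ give orthogonal vectors, and the factors $c(x)$ and $Z_x$ do not affect norms. By the Bessel property, \eqref{eq:weight}, and \eqref{eq:parseval}, the first term of \eqref{eq:boundary} has squared $L^2$ norm at most
\[
\eps^2\sum_x\sum_D\norm{P_x\alpha_{t,D}}^2\sum_{\substack{T\subseteq D\\T\in\partial_x\calG}}\lambda(T)\eps^{2\abs T}\le\eps^2\Lambda .
\]
In the same way, the second has squared $L^2$ norm at most $\eps^4\Lambda$. Since $u_0=V_0$ and $A_{t+1}Q(c)$ is unitary for every $c$, the triangle inequality gives
\begin{equation}\label{eq:hybrid}
\norm{V_q-u_q}_{L^2}\le2q\eps\sqrt\Lambda .
\end{equation}

\emph{Comparing with a random function.} The Bessel property and \eqref{eq:weight} also give $\norm{u_q-\wh V_q(\emptyset)}_{L^2}\le\sqrt\Gamma$. Setting $\eps=0$ shows that the execution on a uniformly random function is purified by $V^*=\sum_D\alpha_{q,D}\otimes\ket D$. By \eqref{eq:coef}, $\norm{\wh V_q(\emptyset)-V^*}\le1-\beta^q\le q\eps^2$. Together with \eqref{eq:hybrid}, this bounds $\norm{V_q-V^*}_{L^2}$ by the quantity in the statement. The lemma follows, because the trace distance between pure states is at most their Euclidean distance.
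\end{proof}

\subsection{Quadratic Phases}

For $x\in\F_2^n$, write $\bar x\coloneqq(1,x)\in\F_2^{n+1}$. A set $T$ is \emph{affinely independent} if the vectors $\bar x$, $x\in T$, are linearly independent.

\begin{claim}\label{claim:bessel}
For a uniformly random quadratic phase, $\lambda(T)=2^{\abs T(\abs T-1)/2}$ is a Bessel weight on the affinely independent sets.
\end{claim}
\begin{proof}
The entries of $\Sigma_T\coloneqq\sum_{x\in T}\bar x\bar x^\top$ are the sums over $T$ of the monomials of degree at most $2$. Hence $\Ex[c_Tc_{T'}]$ is $1$ if $\Sigma_T=\Sigma_{T'}$ and $0$ otherwise. By Cauchy--Schwarz, it suffices to show that each affinely independent $T$ shares its matrix with at most $\lambda(T)$ affinely independent sets, itself included.

Let $a=\abs T$ and write $\Sigma_T=YY^\top$, where $Y$ has columns $\bar x$ for $x\in T$. Since $Y$ has full column rank, $\Sigma_T$ has the same column space as $Y$. If $\Sigma_{T'}=\Sigma_T$, the corresponding matrix $Y'$ therefore equals $Yg$ for an invertible $a\times a$ matrix $g$, and $gg^\top=I$. Row $i$ of $g$ is orthogonal to the $i-1$ independent rows before it and has odd weight, which leaves at most $2^{a-i}$ choices. So there are at most $2^{a(a-1)/2}$ choices of $g$.
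\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $\calG$ consist of the affinely independent sets of size at most $J$, with the weight from Claim~\ref{claim:bessel}. Put $\theta=q\eps^2\le2^{-J}$. Then
\[
\Gamma\le\sum_{a=1}^J\frac{\theta^a\,2^{a(a-1)/2}}{a!}=\theta\sum_{a=1}^J\frac{(\theta\,2^{a/2})^{a-1}}{a!}\le2\theta .
\]

To bound $\Lambda$, fix $x$ and $D$ with $\abs D\le q$. The sets of size $J$ contribute at most
\[
\theta^J2^{J(J-1)/2}\le2^{-J^2/2}\le\eps^2 .
\]
Any other $T\in\partial_x\calG$ has size $b+1$ with $0\le b\le J-2$, and $\bar x$ is the sum of a nonempty subset of $\{\bar y:y\in T\}$. Remove from $T$ an element $y$ that appears in this sum. Given $x$ and the other $b$ elements, there are at most $2^b$ possibilities for $y$. Thus $D$ contains at most $\binom qb2^b$ such sets of size $b+1$. Their total contribution is at most
\[
\sum_{b=0}^{J-2}\binom qb2^b\,2^{b(b+1)/2}\,\eps^{2b+2}\le\eps^2\sum_{b=0}^{J-2}\frac{(\theta\,2^{(b+3)/2})^b}{b!}\le e\,\eps^2 .
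\]
Hence $\Lambda\le4\eps^2$. By Lemma~\ref{lem:trunc}, the advantage is at most $\theta+\sqrt{2\theta}+4\theta\le7\sqrt\theta$.
\end{proof}

\begin{corollary}\label{cor:boolean}
Let $\eps\to0$ with $\eps^{-2}\le2^n/n^3$. Consider the task of accepting every $f$ with $\Ex_x[f(x)c(x)]\ge\eps$ for some quadratic phase $c$, and rejecting a uniformly random $f$, each with probability at least $2/3$. It requires $\eps^{-2}2^{-O(\sqrt{\log(1/\eps)})}$ quantum queries, and $O(\eps^{-2}\log^2(1/\eps))$ classical queries suffice.
\end{corollary}
\begin{proof}
By Chebyshev's inequality, a $2\eps$-noisy copy of $c$ has correlation at least $\eps$ with $c$ with probability $1-o(1)$. Lemma~\ref{lem:main} then gives the lower bound.

For the upper bound, read $f$ on a random affine subspace of dimension $d$, where $2^d$ is a large constant times $\eps^{-2}\log^2(1/\eps)$. Accept if the restriction has correlation at least $\eps/2$ with some quadratic phase. The restricted correlation with a fixed $c$ is an unbiased estimate with variance at most $2^{-d}$, which gives completeness. A random $f$ is accepted with probability at most $2^{d^2}e^{-\eps^22^d/8}=o(1)$, by Hoeffding's inequality and a union bound.
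\end{proof}

\subsection{Haar-Random Unitaries}

\begin{theorem}\label{thm:detect}
Let $k$ be sufficiently large, with $k\le2^n/n^3$. Any algorithm that detects stabilizer fidelity $1/k$ makes more than $\frac k{32}\,2^{-\sqrt{2\log k}}$ queries, even with controlled access to $U$, $U^\dagger$, $\overline U$, and $U^\top$.
\end{theorem}
\begin{proof}
Given an oracle for $f$, sample a Haar-random unitary $U_0$, and let $(z_x)_x$ be its first column. Let $s(x)$ be the sign of $\mathrm{Re}\,z_x$. Run the detection algorithm on
\[
U\coloneqq\diag(f)\,\diag(s)\,U_0 .
\]
Each type of query to $U$ can be simulated with one query to $f$.

If $f$ is uniform, then $fs$ is uniform and independent of $U_0$. So $U$ is exactly Haar-random.

Now let $f$ be an $\eps$-noisy copy of a quadratic phase $c$, where $\eps=4/\sqrt k$. Then
\[
\mathrm{Re}\braket{\phi_c|U|0^n}=2^{-n/2}\sum_xc(x)f(x)\,\abs{\mathrm{Re}\,z_x}.
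\]
Given $c$ and $U_0$, this has variance at most $2^{-n}$ and mean $\eps\rho$, where $\rho=2^{-n/2}\sum_x\abs{\mathrm{Re}\,z_x}$. Since $z$ is a normalized complex Gaussian vector, the law of large numbers shows that $\rho\to1/\sqrt\pi>1/2$ in probability. By Chebyshev's inequality, the overlap is at least $1/\sqrt k$ with probability $1-k/2^n-o(1)=1-o(1)$.

The simulation therefore has advantage at least $1/3-o(1)$. On the other hand, the parameter $J$ of Lemma~\ref{lem:main} satisfies $J\le\sqrt{2\log k}+1$. If $q\le\frac k{32}2^{-\sqrt{2\log k}}$, then $q\le2^{-J}\eps^{-2}$, and the advantage is at most $7\cdot2^{-J/2}=o(1)$. This is a contradiction.
\end{proof}

\section{Seeds for Amplitude Amplification}\label{sec:seed}

We turn to the upper bound. From now on $k\ge2$ and $\delta\in(0,1/100]$ is a constant, on which implicit constants may depend.

\begin{definition}
A code projector $P$ is a \emph{$\delta$-seed} for $\ket\psi$ if $\norm{P\ket\psi}^2\ge(1-2\delta)/k$ and $\eta(\psi_P)\ge1-\delta$.
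\end{definition}

The goal of this section is to show that a seed can be found at a cost that does not depend on $n$.

\begin{lemma}\label{lem:seed}
There is a measurement on $O(k\log^6k)$ copies of $\ket\psi$ that returns a list of $O(\log^2k)$ code projectors. If $\FS(\psi)\ge1/k$, then the list contains a $\delta$-seed with probability at least $0.99$.
\end{lemma}

Assume that $\FS(\psi)\ge1/k$, and define
\[
K\coloneqq\frac k{1-\delta},\qquad p_m\coloneqq\norm{\Pi_m\ket\psi^{\otimes m}}^2,\qquad\ket{\Psi_m}\coloneqq\frac{\Pi_m\ket\psi^{\otimes m}}{\sqrt{p_m}} .
\]
By Fact~\ref{fact:sym}(i), $p_m\ge k^{-m}$. Call $m$ \emph{regular} if $p_{m-j}\le K^jp_m$ for all $0\le j\le m$. We show that for regular $m$ the state $\ket{\Psi_m}$ is cheap to prepare, and that measuring it yields a seed.

\subsection{Preparing the Projected State}

\begin{claim}\label{claim:regular}
For every $m_0\ge1$ there is a regular $m$ with $m_0\le m\le m_1\coloneqq\lceil m_0\ln(K)/\delta\rceil$.
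\end{claim}
\begin{proof}
Let $m$ maximize $K^mp_m$ over $0\le m\le m_1$. Then $m$ is regular, and
\[
K^m\ge K^mp_m\ge(K/k)^{m_1}\ge e^{\delta m_1}\ge K^{m_0}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:prepare}
Let $t=\lceil8Km^2/\delta^2\rceil$. There is a channel from $t$ registers to $m$ registers, independent of $\ket\psi$, with the following property. If $m$ is regular, it maps $\ket\psi^{\otimes t}$ to a state within trace distance $\delta/2$ of $\ket{\Psi_m}$.
\end{proposition}
\begin{proof}
For an $m$-element set $T$ of registers, let $\Pi_T$ denote $\Pi_m$ acting on $T$. Define
\[
B\coloneqq\sum_T\ket T\otimes\Pi_T,\qquad A\coloneqq B^\dagger B=\sum_T\Pi_T ,
\]
and write $B=V\sqrt A$ with $V$ an isometry. The channel applies $V$, measures $T$, and keeps the registers in $T$.

Let $\langle\cdot\rangle$ denote expectation in $\ket\psi^{\otimes t}$, and put $\mu=\langle A\rangle=\binom tmp_m$. Applied to the unit vector $B\ket\psi^{\otimes t}/\sqrt\mu$, the last two steps of the channel return exactly $\ket{\Psi_m}$. Moreover,
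\[
\big\lVert(V-B/\sqrt\mu)\ket\psi^{\otimes t}\big\rVert^2=\big\langle(I-\sqrt{A/\mu})^2\big\rangle\le\big\langle(I-A/\mu)^2\big\rangle=\frac{\langle A^2\rangle}{\mu^2}-1 .
\]
It remains to bound the right-hand side by $\delta^2/4$.

Suppose $\abs{T\cap T'}=j$. The state $\ket{\Psi_m}$ is symmetric and is fixed by $\Pi_{m-j}$, so
\[
\langle\Pi_T\Pi_{T'}\rangle=p_m\big\lVert\big(\bra\psi^{\otimes(m-j)}\Pi_{m-j}\otimes I\big)\ket{\Psi_m}\big\rVert^2\le p_m\,p_{m-j}\le K^jp_m^2 .
\]
For independent uniform $T$ and $T'$, any $\ell$ given elements of $T$ all lie in $T'$ with probability at most $(m/t)^\ell$. Therefore
\[
\frac{\langle A^2\rangle}{\mu^2}\le\Ex\big[K^{\abs{T\cap T'}}\big]\le\sum_{\ell=0}^m\binom m\ell(K-1)^\ell\Big(\frac mt\Big)^\ell\le e^{Km^2/t}\le1+\frac{\delta^2}4 .\qedhere
\]
\end{proof}

\subsection{Sampled Stabilizers Enforce the Whole Symmetry}

Divide the first $5r$ registers into $r$ blocks of five. On block $i$, measure $\{E_x\}$ on the first four registers to get $x_i$, and then measure $W_{x_i}$ on the fifth to get a sign $s_i$. This is a projective measurement $\{N_\omega\}$ with outcomes $\omega=(x_i,s_i)_{i\le r}$. Define
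\[
P_\omega\coloneqq\prod_{i=1}^r\frac{I+s_iW_{x_i}}2,\qquad M_j\coloneqq\sum_\omega N_\omega\otimes P_\omega\quad(j>5r),
\]
where the product is taken in a fixed order and $P_\omega$ acts on register $j$. Thus $M_j$ is a contraction that checks register $j$ against the sampled Pauli operators. If $G_{i,j}$ denotes $G$ acting on block $i$ and register $j$, then
\begin{equation}\label{eq:M}
M_j=\prod_{i=1}^r\frac{I+G_{i,j}}2 .
\end{equation}
These $r$ checks extend the symmetry from $j-1$ registers to $j$ registers, with exponentially small error.

\begin{proposition}\label{prop:extend}
If $r\ge3$ and $j>5r$, then $M_j\Pi_j=\Pi_j$ and $\norm{M_j\Pi_{j-1}-\Pi_j}\le2^{(1-r)/2}$.
\end{proposition}
\begin{proof}
The identity follows from \eqref{eq:M} and Fact~\ref{fact:sym}(ii). For the inequality, it then suffices to show that $\norm{M_j\xi}^2\le2^{1-r}$ for every unit vector $\xi$ with $\Pi_{j-1}\xi=\xi$ and $\Pi_j\xi=0$.

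Let $\mathcal Y\subseteq\F_2^j$ be the orbit of $e_j$ under $\calO_j$. For $y=ge_j$, put $\xi_y\coloneqq R(g)\xi$. This is well defined because $\calO_{j-1}$ fixes $\xi$. Since $\Pi_j\xi=0$, we have $\sum_y\xi_y=0$. Call $y,z\in\mathcal Y$ \emph{adjacent} if $y\ne z$ and $y\cdot z=1$.

Let $b_i$ be the indicator vector of the first four registers of block $i$. By Fact~\ref{fact:sym}(ii), the group element underlying $G_{i,j}$ adds $b_i$ to $e_j$ and fixes $b_1,\dots,b_r$. Expanding \eqref{eq:M} gives
\begin{equation}\label{eq:avg}
M_j\xi=2^{-r}\sum_{b\in\mathrm{span}(b_1,\dots,b_r)}\xi_{e_j+b}.
\end{equation}
The $2^r$ indices in this sum are pairwise adjacent.

We claim that $\calO_j$ is transitive on ordered adjacent pairs. Let $\mathcal U$ be the set of $u\in\F_2^{j-1}\setminus\{0,\mathbf 1\}$ with $\abs u\equiv0\pmod4$. Elements of $\mathcal Y$ have weight $1$ modulo $4$ and differ from $\mathbf 1$, so every neighbor of $e_j$ lies in $e_j+\mathcal U$. Given $u\in\mathcal U$, choose $u'\in\F_2^{j-1}$ of weight $4$ with exactly three ones in the support of $u$. Then $\abs{u+u'}\equiv2\pmod4$ and $\tau_{u+u'}(u)=u'$. All vectors of weight $4$ are related by permutations, so $\calO_{j-1}$ is transitive on $\mathcal U$. This proves the claim. As $e_j+b_1\in\mathcal Y$, it also shows that every element of $\mathcal Y$ has exactly $L\coloneqq\abs{\mathcal U}$ neighbors. Any $j-4$ bits can be completed by three more to a weight divisible by $4$, so $L\ge2^{j-4}-2\ge2^{j-5}$.

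By transitivity, $\langle\xi_y,\xi_z\rangle$ takes the same real value $\kappa$ on all adjacent pairs. Using $\sum_z\xi_z=0$ and $y\cdot y=1$, we obtain
\[
\sum_{y,z\in\mathcal Y}(-1)^{y\cdot z}\langle\xi_y,\xi_z\rangle=-2\abs{\mathcal Y}(1+L\kappa).
\]
The matrix $((-1)^{y\cdot z})$ is a submatrix of a Hadamard matrix of norm $2^{j/2}$. So the left-hand side is at most $2^{j/2}\abs{\mathcal Y}$ in absolute value, and
\[
\kappa\le2^{j/2-1}/L\le2^{4-j/2}\le2^{-r}.
\]
By \eqref{eq:avg}, $\norm{M_j\xi}^2=2^{-r}+(1-2^{-r})\kappa\le2^{1-r}$.
\end{proof}

\subsection{Extracting a Seed}

Put $\Delta\coloneqq\delta^2/3$, and let $r=O(\log k)$ be the least integer $r\ge3$ with $6K^3\,2^{(1-r)/2}\le\Delta$.

\begin{proposition}\label{prop:extract}
Suppose $m\ge5r+6$ is regular. If $\{N_\omega\}$ is measured on $\ket{\Psi_m}$, then $P_\omega$ is a $\delta$-seed with probability at least $\delta$.
\end{proposition}
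\begin{proof}
We first check that $P_\omega$ is a code projector. Since $M_m\ket{\Psi_m}=\ket{\Psi_m}$, the operator $P_\omega$ fixes a nonzero vector whenever $\omega$ has positive probability. A product of orthogonal projectors fixes a vector only if every factor does. So the $W_{x_i}$ have a common eigenvector, and they commute.

Next, apply Proposition~\ref{prop:extend} for $j=m-5,\dots,m$. Since each $M_j$ is a contraction,
\[
\norm{M_m\cdots M_{m-5}\Pi_{m-6}-\Pi_m}\le6\cdot2^{(1-r)/2}.
\]
Apply this difference to $\Pi_{m-6}\ket\psi^{\otimes m}/\sqrt{p_m}$, which has norm at most $K^3$ by regularity. We find that $\ket{\Psi_m}$ is within distance $\Delta$ of
\[
\ket{\Psi'}\coloneqq\frac1{\sqrt{p_m}}\sum_\omega N_\omega\Pi_{m-6}\ket\psi^{\otimes(m-6)}\otimes\big(P_\omega\ket\psi\big)^{\otimes6}.
\]

Call $\omega$ \emph{light} if $\norm{P_\omega\ket\psi}^2<(1-\delta)/K$. Call it \emph{far} if it is not light and $\eta(\psi_{P_\omega})<1-\delta$. Let $N_{\rm light}$ and $N_{\rm far}$ be the corresponding sums of the projectors $N_\omega$. The formula for $\ket{\Psi'}$ gives
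\[
\norm{N_{\rm light}\ket{\Psi'}}^2\le\frac{p_{m-6}}{p_m}\Big(\frac{1-\delta}K\Big)^6\le(1-\delta)^6 .
\]
Now let $G$ act on the last six registers. It fixes $\ket{\Psi_m}$ by Fact~\ref{fact:sym}(ii), so
\[
\Delta^2\ge\Big\lVert\frac{I-G}2\ket{\Psi'}\Big\rVert^2\ge\sum_{\omega\text{ far}}\norm{N_\omega\ket{\Psi'}}^2\,\frac{1-\eta(\psi_{P_\omega})}2\ge\frac\delta2\norm{N_{\rm far}\ket{\Psi'}}^2 .
\]
Combining these bounds,
\[
\norm{(N_{\rm light}+N_{\rm far})\ket{\Psi_m}}\le(1-\delta)^3+\Delta\sqrt{2/\delta}+\Delta\le1-\delta .
\]
So with probability at least $\delta$, the outcome is neither light nor far. Since $(1-\delta)/K\ge(1-2\delta)/k$, such an outcome gives a $\delta$-seed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seed}]
Take $m_0=5r+6$, and let $m_1=O(\log^2k)$ be as in Claim~\ref{claim:regular}. For each $m$ from $m_0$ to $m_1$, repeat the following $\lceil10/\delta\rceil$ times. Apply the channel of Proposition~\ref{prop:prepare} to fresh copies, measure $\{N_\omega\}$, and list $P_\omega$ if its factors commute.

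This uses $O(Km_1^3)=O(k\log^6k)$ copies and lists $O(m_1)$ projectors. At least one value of $m$ is regular. By Propositions~\ref{prop:prepare} and~\ref{prop:extract}, each trial for that value yields a $\delta$-seed with probability at least $\delta/2$. All of these trials fail with probability at most $e^{-5}<0.01$.
\end{proof}

\section{Algorithm and Query Complexity Analysis}\label{sec:alg}

The learning algorithm finds a seed, checks it, and amplifies it. Only the amplification uses $U^\dagger$.

\medskip
\begin{algorithm}[H]
\caption{Learning a Stabilizer State from a Small Overlap}\label{alg:learn}
\DontPrintSemicolon
\KwInput{Queries to $U$ and $U^\dagger$, where $\ket\psi=U\ket{0^n}$, and a constant $\gamma\in(0,1/10]$}
\KwPromise{$\FS(\psi)\ge1/k$}
\KwOutput{A stabilizer state $\ket\phi$ with $\abs{\braket{\phi|\psi}}^2\ge(1-\gamma)/k$}
Set $\delta=\gamma/10$, and obtain a list of code projectors from Lemma~\ref{lem:seed}.\;
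For each listed $P$, measure $\{P,I-P\}$ on $\Theta(k\log k)$ copies of $\ket\psi$. Discard $P$ if the fraction that passes is below $(1-3\delta)/k$. Otherwise measure $G$ on groups of six passing copies, and discard $P$ if the average outcome is below $1-3\delta/2$.\;
Choose a remaining $P$, or report failure if there is none. Prepare $O(n)$ copies of $\ket{\psi_P}$ using Theorem~\ref{thm:aa}.\;
Run the algorithm of Theorem~\ref{thm:close} on these copies, and return its output.\;
\end{algorithm}
\medskip

\begin{theorem}\label{thm:learn}
Fix $\gamma\in(0,1/10]$. If $\FS(\psi)\ge1/k$, then with probability at least $0.9$, Algorithm~\ref{alg:learn} returns a stabilizer state $\ket\phi$ with $\abs{\braket{\phi|\psi}}^2\ge(1-\gamma)/k$ after $O(k\log^6k+n\sqrt k)$ queries.
\end{theorem}
\begin{proof}
The first two steps use $O(k\log^6k)$ copies. The list contains a $\delta$-seed with probability at least $0.99$. If the constant in Step 2 is large enough, then Chernoff bounds and a union bound show that, with probability at least $0.99$, this step keeps every $\delta$-seed and keeps only $2\delta$-seeds. Assume that both events occur.

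The chosen $P$ is then a $2\delta$-seed. Let $\ket\phi$ be the stabilizer state closest to $\ket{\psi_P}$. By Lemma~\ref{lem:gnw}, $\abs{\braket{\phi|\psi_P}}^2\ge1-4\delta\ge0.9$, so Step 4 returns $\ket\phi$ with probability at least $0.99$. Each factor $(I\pm W)/2$ of $P$ fixes $\ket{\psi_P}$, and hence has expectation greater than $1/2$ in $\ket\phi$. That expectation must be $1$. Thus $P\ket\phi=\ket\phi$, and
\begin{equation}\label{eq:final}
\abs{\braket{\phi|\psi}}^2=\norm{P\ket\psi}^2\,\abs{\braket{\phi|\psi_P}}^2\ge\frac{(1-4\delta)^2}k\ge\frac{1-\gamma}k .
\end{equation}
Step 3 makes $O(n\sqrt k)$ queries in expectation. Stopping it at $100$ times this bound adds at most $0.01$ to the failure probability.
\end{proof}

The first two steps also confirm that Theorem~\ref{thm:detect} has the right exponent.

\begin{corollary}\label{cor:copies}
Let $n$ be sufficiently large and $k\le2^n/n^3$. Stabilizer fidelity $1/k$ can be detected with $O(k\log^6k)$ copies. Hence detection has complexity $k^{1\pm o(1)}$ both with and without inverse queries.
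\end{corollary}
\begin{proof}
Run Steps 1 and 2 with $\gamma=1/10$, and accept if a projector remains. The analysis of Step 2 and the derivation of \eqref{eq:final} do not use the promise. In particular, any state that has a $2\delta$-seed has stabilizer fidelity at least $0.9/k$. By Fact~\ref{fact:haar}, a Haar-random state has such a seed with probability $o(1)$.
\end{proof}

\section{Open Problems}

Our bounds for detection differ by a factor of $2^{O(\sqrt{\log k})}$. The loss comes from the orthogonal matrices counted in Claim~\ref{claim:bessel}, and we do not know whether an algorithm can exploit them.

\begin{question}
Does detecting stabilizer fidelity $1/k$ require $\Omega(k)$ queries?
\end{question}

We do not know an efficient implementation of the isometry in Proposition~\ref{prop:prepare}. It therefore remains possible that inverse queries help more when the running time is bounded.

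\begin{question}
How many queries does a $\mathrm{poly}(n,k)$-time algorithm need to detect stabilizer fidelity $1/k$?
\end{question}

Finally, our upper bounds apply to states of stabilizer extent at most $k$, since these have stabilizer fidelity at least $1/k$ \cite{BBC19}. Our lower bound does not control the extent of its hard instances, and this smaller class might be detectable with fewer queries.

\begin{thebibliography}{BHMT02}\small

\bibitem[Amb07]{Amb07} A.~Ambainis. Quantum walk algorithm for element distinctness. \emph{SIAM J. Comput.} 37(1), 2007.

\bibitem[AD25]{AD25} S.~Arunachalam and A.~Dutt. Learning stabilizer structure of quantum states. arXiv:2510.05890.

\bibitem[Bel26]{Bel26} A.~Belovs. Tight quantum lower bound for $k$-distinctness. arXiv:2604.05133.

\bibitem[BBBV97]{BBBV97} C.~Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26(5), 1997.

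\bibitem[BL25]{BL25} L.~Bittel and L.~Leone. Operational interpretation of the stabilizer entropy. arXiv:2507.22883.

\bibitem[BHMT02]{BHMT02} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.

\bibitem[BBC+19]{BBC19} S.~Bravyi, D.~Browne, P.~Calpin, E.~Campbell, D.~Gosset, and M.~Howard. Simulation of quantum circuits by low-rank stabilizer decompositions. \emph{Quantum} 3:181, 2019.

\bibitem[CGYZ25]{CGYZ25} S.~Chen, W.~Gong, Q.~Ye, and Z.~Zhang. Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation. \emph{STOC} 2025. arXiv:2408.06967.

\bibitem[FK18]{FK18} M.~Forbes and Z.~Kelley. Pseudorandom generators for read-once branching programs, in any order. \emph{FOCS} 2018.

\bibitem[GIKL23]{GIKL23} S.~Grewal, V.~Iyer, W.~Kretschmer, and D.~Liang. Low-stabilizer-complexity quantum states are not pseudorandom. \emph{ITCS} 2023.

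\bibitem[GIKL24]{GIKL24} S.~Grewal, V.~Iyer, W.~Kretschmer, and D.~Liang. Improved stabilizer estimation via Bell difference sampling. \emph{STOC} 2024. arXiv:2304.13915.

\bibitem[GNW21]{GNW21} D.~Gross, S.~Nezami, and M.~Walter. Schur--Weyl duality for the Clifford group with applications: Property testing, a robust Hudson theorem, and de Finetti representations. \emph{Commun. Math. Phys.} 385, 2021. arXiv:1712.08628.

\bibitem[GB10]{GB10} M.~Gu\c{t}\u{a} and C.~Butucea. Quantum U-statistics. \emph{J. Math. Phys.} 51, 2010.

\bibitem[HLV18]{HLV18} E.~Haramaty, C.~H.~Lee, and E.~Viola. Bounded independence plus noise fools products. \emph{SIAM J. Comput.} 47(2), 2018.

\bibitem[HW94]{HW94} P.~Hausladen and W.~Wootters. A `pretty good' measurement for distinguishing quantum states. \emph{J. Mod. Opt.} 41(12), 1994.

\bibitem[HKP20]{HKP20} H.-Y.~Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16, 2020.

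\bibitem[LCEB26]{LCEB26} Y.~Liu, J.~Carrasco, J.~Eisert, and A.~Bellante. The power of oracle access: Optimal sample and query complexity of the abelian state hidden subgroup problem. arXiv:2609.35656.

\bibitem[MNRS11]{MNRS11} F.~Magniez, A.~Nayak, J.~Roland, and M.~Santha. Search via quantum walk. \emph{SIAM J. Comput.} 40(1), 2011.

\bibitem[Mon17]{Mon17} A.~Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012.

\bibitem[Nay99]{Nay99} A.~Nayak. Optimal lower bounds for quantum automata and random access codes. \emph{FOCS} 1999.

\bibitem[Sam07]{Sam07} A.~Samorodnitsky. Low-degree tests at large distances. \emph{STOC} 2007.

\bibitem[TW14]{TW14} M.~Tulsiani and J.~Wolf. Quadratic Goldreich--Levin theorems. \emph{SIAM J. Comput.} 43(2), 2014. arXiv:1105.4372.

\bibitem[WZ23]{WZ23} Q.~Wang and Z.~Zhang. Quantum lower bounds by sample-to-query lifting. arXiv:2308.01794.

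\bibitem[Zha19]{Zha19} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO} 2019.

\end{thebibliography}

\appendix

\section{Lower Bounds for Learning}

We show that both terms in Theorem~\ref{thm:learn} are needed, and that copies cannot achieve the same bound. The dependence on $n$ comes from a standard dimension argument (cf.~\cite{Nay99}).

\begin{fact}\label{fact:dim}
Suppose that $M$ unit vectors each lie within distance $\zeta$ of a fixed $d$-dimensional subspace. Any measurement identifies a uniformly random one of them with probability at most $(\sqrt{d/M}+\zeta)^2$.
\end{fact}
\begin{proof}
Let $\Pi$ project onto the subspace, let $v_i$ be the vectors, and let $\{C_i\}$ be the POVM. Then $\sum_i\norm{C_i^{1/2}\Pi v_i}^2\le\sum_i\mathrm{tr}(C_i\Pi)\le d$. Now apply the triangle inequality.
\end{proof}

\begin{theorem}\label{thm:learn-lb}
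Let $n$ be sufficiently large and $2\le k\le2^n/n^3$. Consider an algorithm that, whenever $\FS(\psi)\ge1/k$, returns with probability at least $0.9$ a stabilizer state having fidelity at least $0.9/k$ with $\ket\psi$. It makes
\[
\Omega\big(k\,2^{-\sqrt{2\log k}}+n\sqrt k\big)
\]
queries. If it uses only copies of $\ket\psi$, then it uses $\Omega(nk)$ of them.
\end{theorem}
\begin{proof}
By Fact~\ref{fact:haar}, we can fix an $(n-1)$-qubit state $\ket h$ with $\FS(h)\le2n^2/2^n$. Let $C$ be a unitary that, controlled on the first qubit, maps $\ket+^{\otimes(n-1)}$ to $\ket h$. Put $\eps=1/\sqrt k$ and $\beta=\sqrt{1-\eps^2}$. There are $M=2^{n(n-1)/2}$ quadratic phases $c$ on $\F_2^{n-1}$ with $c(0)=1$, and they give distinct states $\ket{\phi_c}$. For each one, define the unitary
\[
U_c\coloneqq C\,\big(\eps Z\otimes\diag(c)+\beta X\otimes I\big)\big(I\otimes H^{\otimes(n-1)}\big).
\]
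It prepares $\ket{\psi_c}=\eps\ket0\ket{\phi_c}+\beta\ket1\ket h$, which satisfies the promise.

Projecting the first qubit of a stabilizer state $\ket\phi$ onto $\ket1$ leaves a multiple of a stabilizer state. Hence $\abs{\braket{\phi|1,h}}\le\sqrt{\FS(h)}\le\eps\sqrt{2/n}$. A valid output must therefore satisfy
\[
\abs{\braket{\phi|0,\phi_c}}\ge\sqrt{0.9}-\sqrt{2/n}>1/\sqrt2 ,
\]
which forces $\ket\phi=\ket0\ket{\phi_c}$. So the algorithm identifies $c$.

A vector-valued polynomial of degree at most $n/4$ in the variables $c(x)$ takes its values in a fixed subspace of dimension at most $2^{n^2/4}=o(M)$. By Fact~\ref{fact:dim}, the state of a successful algorithm cannot be within distance $1/2$ of such a polynomial for every $c$.

Each query has the form $Q_0+\eps Q_1(c)$, where $Q_0$ and $Q_1(c)$ are contractions, $Q_0$ is fixed, and $Q_1$ is linear in $c$. If $q\le n\sqrt k/40$, then the terms of the final state with more than $n/4$ factors $Q_1$ have total norm at most
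\[
\sum_{j>n/4}\binom qj\eps^j\le\sum_{j>n/4}\Big(\frac{eq\eps}j\Big)^j\le\sum_{j>n/4}\Big(\frac e{10}\Big)^j=o(1).
\]
Hence $q>n\sqrt k/40$.

Similarly, let $t\le nk/40$. By Markov's inequality, the component of $\ket{\psi_c}^{\otimes t}$ in which more than $n/4$ of the first qubits are $0$ has squared norm at most $1/10$. The rest has degree at most $n/4$ in $c$. Hence more than $nk/40$ copies are needed.

Finally, a learner yields a detector. Run it within its query budget, and use amplitude estimation \cite{BHMT02} to decide, with error $0.01$, whether its output has fidelity at least $0.9/k$ or at most $0.1/k$ with $\ket\psi$. This costs $O(\sqrt k)$ more queries, which is $O(q)$ by the bound above. The test is sound by Fact~\ref{fact:haar}. So Theorem~\ref{thm:detect} gives $q=\Omega(k\,2^{-\sqrt{2\log k}})$.
\end{proof}

\section{On the Tightness of the Truncation Lemma}

The truncation lemma gives a general bound for signals with limited independence.

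\begin{corollary}\label{cor:indep}
Let $J\ge1$, and suppose that any $2J$ values of $c$ are independent and uniform. Achieving constant advantage between an $\eps$-noisy copy of $c$ and a random function requires $\Omega(\eps^{-2(J+1)/(J+2)})$ quantum queries.
\end{corollary}
\begin{proof}
Let $\calG$ consist of all sets of size at most $J$. The corresponding monomials are orthonormal, so $\lambda=1$ is a Bessel weight. With $\theta=q\eps^2$, we have $\Gamma\le e^\theta-1$ and $\Lambda\le\theta^J$. If $q\le a\,\eps^{-2(J+1)/(J+2)}$ with $a\le1$, then $\theta\le a$ and $q\eps\,\theta^{J/2}\le a$. By Lemma~\ref{lem:trunc}, the advantage is $O(\sqrt a)$.
\end{proof}

Random quadratic phases are $7$-wise but not $8$-wise independent, so this corollary alone would give only $\Omega(k^{4/5})$ in Theorem~\ref{thm:detect}. For $J=1$, however, it is tight up to a logarithm. This case also shows that a polynomial speedup returns once the stabilizer group is known up to signs.

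\begin{proposition}
Let $k$ be sufficiently large, with $k\le2^{n/3}$. Modify Definition~\ref{def:detect} by promising that $U\ket{0^n}$ has fidelity at least $1/k$ with a state of the Hadamard basis. The query complexity of this problem is $\Omega(k^{2/3})$ and $O(k^{2/3}\log k)$.
\end{proposition}
\begin{proof}
For the lower bound, repeat the proof of Theorem~\ref{thm:detect} with a random affine phase $c$, using Corollary~\ref{cor:indep} with $J=1$.

The upper bound follows the pattern of collision finding by quantum walk \cite{Amb07,MNRS11}. Prepare $\ell=\lceil k^{2/3}\rceil$ copies of $\ket\psi$, and consider the event that two of them agree in the Hadamard basis. Under the promise, it has probability $\Omega(\ell^2/k^2)$. For a Haar-random state, its expected probability is at most $\ell^2/2^n=o(\ell^2/k^2)$. Amplitude estimation separates these cases using $O(1)$ preparations of $\ket\psi^{\otimes\ell}$ and $O(k/\ell)$ reflections about it.

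The $\ell$ single-register projectors onto $\ket\psi$ commute. On each of their joint eigenspaces, the eigenvalues form a string of $\ell$ bits, which can be queried coherently with $O(1)$ queries to $U$. To reflect about $\ket\psi^{\otimes\ell}$, compute the AND of this string by Grover search, apply a phase, and uncompute. Operator-norm error $1/k^2$ costs $O(\sqrt\ell\log k)$ queries. The total is $O(\ell+k\log(k)/\sqrt\ell)=O(k^{2/3}\log k)$.
\end{proof}

\end{document}
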